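# How Far from Stable Can an Election Be? A Tight Threshold for Egoistic Election Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an egoistic election game, each of $m$ groups nominates a candidate and prefers all of its own candidates to those of its rivals. Such a game may have no pure-strategy Nash equilibrium (PSNE). We determine how far from stable it can be when utilities are nonnegative and winning probabilities have ratio form, as the softmax and natural functions do. The answer is the supergolden ratio $\psi=1.4655\ldots$, the real root of $\psi^3=\psi^2+1$. Every such game has a $\psi$-approximate PSNE with at least $1/m$ of the optimal welfare, computable in polynomial time from the candidates' weights. The constant is optimal for this class: for every $\alpha\in[1,\psi)$, a softmax game with a suitable temperature and number of groups has no $\alpha$-approximate PSNE. For every rational $\alpha\in(1,\psi)$, deciding existence is NP-complete when the weights are part of the input. No constant suffices without egoism, or for general cross-monotone and order-preserving winning probabilities.

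## 1. Introduction

### 1.1 Background and Motivation

A group that selects a nominee must weigh what a candidate offers its members against that candidate's chance of winning. Lin, Lu and Chen [2] modeled this choice as the *election game*. A winning-probability (WP) function draws the winner according to the nominees' social utilities, and each group receives its expected utility. The game is *egoistic* if every group prefers each of its own candidates to every outside candidate. With two groups, egoism guarantees a PSNE under the softmax function.

Lin, Lu, Chen and Hung [1] showed that this guarantee fails for three groups, under both the softmax and the natural function. Their counterexamples, however, are only barely unstable. The softmax instance in their Table 3 has a profile at which the only profitable deviation raises a payoff from about $34.64$ to about $34.67$. A group would hardly replace its nominee for a gain of one part in a thousand.

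Is this an accident of small examples? With more groups, more candidates or a more discerning electorate, every profile might leave some group with a large gain. We show that the unavoidable gain can approach $46.55\ldots\%$ and can never exceed it.

### 1.2 Our Contributions

Throughout, utilities are nonnegative. A WP function has *ratio form* if each nominee wins with probability proportional to a weight that is nondecreasing in its social utility. A profile is an *$\alpha$-PSNE* if no group can multiply its payoff by more than $\alpha$ by deviating. We address four questions.

1. What is the least $\alpha$ for which every egoistic ratio-form game has an $\alpha$-PSNE?
2. How hard is it to attain this factor, or to do better?
3. Are egoism and the ratio form both needed?
4. Must social welfare be given up for approximate stability?

**The answers are the following.**

1. The least factor is $\psi$ (Theorems 1 and 3). The upper bound holds for any numbers of groups and candidates. The lower bound uses softmax with a temperature and a number of groups that depend on $\alpha$. At the temperature fixed in [1], the smaller factor $\min\{1.245,\,1+(e-1)/m\}$ suffices (Proposition 2).
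2. Given the weights, a $\psi$-PSNE can be computed in polynomial time (Theorem 3). For each rational $\alpha\in(1,\psi)$, existence of an $\alpha$-PSNE is NP-complete when the weights are in the input (Theorem 2).
3. No constant factor survives if egoism is dropped, or if the ratio form is weakened to the cross-monotone and order-preserving properties of [1] (Proposition 1).
4. The computed profile has at least $1/m$ of the optimal welfare (Proposition 3). This is the guarantee that [1] gives for exact equilibria when they exist.

### 1.3 Related Work

**On election games.** Besides the counterexamples above, [1] proves that exact PSNE existence is NP-complete when the WP function is part of the input. It also gives a fixed-parameter algorithm and bounds the price of anarchy by $m$ for cross-monotone, order-preserving WP functions. Approximate equilibria are named as a direction for study in [2]. To our recollection, an earlier preprint version of [1] gave a $(1+e)$-PSNE for its softmax function; the current version does not state this result. We know of no other approximation bound for this game. Approximate equilibria of a two-party variant with continuous policies are computed in [3].

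**On other nomination games.** Harrenstein et al. [4] and Faliszewski et al. [5] study equilibrium nominations with explicit voters. Bhaskar and Pyne [6] bound the best attainable additive approximation in Hotelling's model. Players in these models seek votes or victory. In the election game, a group also cares who wins when it loses.

**On contests.** The ratio form goes back to Luce [7] and Tullock [8]. Linster [9] studied ratio-form contests with continuous, costly effort in which losers care about the winner's identity. Here the strategies are arbitrary finite lists, and each strategy changes the prizes of all players.

**On the techniques.** Lowering strategies from the top is the classical way to find equilibria under strategic complementarities [10]. Turning an instance without approximate equilibria into an NP-completeness proof follows the approach of Christodoulou et al. [11] for weighted congestion games.

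### 1.4 Discussion of Our Work and the Organization

**Discussion.** A group sees its rivals through two numbers: their total weight and its expected utility if it loses. If the second number were constant, descending best responses would reach a PSNE. But a small change in a rival's weight can change this number completely, and a group that has descended may then wish to return. Before any such risky move, our algorithm examines one auxiliary profile. Either that profile is a $\psi$-PSNE, or it certifies that the mover will never gain more than a factor $\psi$ by returning.

**Organization.** Sect. 2 fixes the model. Sect. 3 contains the lower bounds and the hardness result. Sect. 4 presents the algorithm, Sect. 5 bounds its welfare, and Sect. 6 lists open problems.

## 2. Preliminaries

There are $m\ge2$ groups $\mathcal P_1,\dots,\mathcal P_m$, each with at most $n$ candidates. If candidate $x$ wins, $\mathcal P_i$ receives $u_i(x)\ge0$. The *social utility* of $x$ is $u(x)=\sum_i u_i(x)\le\beta$. At a profile $\mathbf s=(s_1,\dots,s_m)$ of nominees, $s_j$ wins with probability $p_{j,\mathbf s}$. The payoff of $\mathcal P_i$ is $r_i(\mathbf s)=\sum_j p_{j,\mathbf s}\,u_i(s_j)$, and the social welfare is $SW(\mathbf s)=\sum_i r_i(\mathbf s)$.

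**Definition 1 (Egoism [2]).** The game is *egoistic* if $u_i(t)>u_i(x)$ whenever $t$ is a candidate of $\mathcal P_i$ and $x$ is a candidate of another group.

**Definition 2 (Ratio form).** A WP function has *ratio form* if
$$p_{i,\mathbf s}=\frac{w_{s_i}}{\sum_j w_{s_j}},\qquad w_x=f(u(x))>0,$$
for a nondecreasing $f$. We call $w_x$ the *weight* of $x$, and compare candidates as *heavier* or *lighter*.

The *natural* function has $f(u)=u$; its weights are positive by egoism. The *$\lambda$-softmax* function has $f(u)=e^{\lambda u/\beta}$ with $\lambda>0$. The softmax function of [1] is the case $\lambda=1$.

**Definition 3 (Approximate PSNE).** For $\alpha\ge1$, group $\mathcal P_i$ is *$\alpha$-content* at $\mathbf s$ if $r_i(t,\mathbf s_{-i})\le\alpha\, r_i(\mathbf s)$ for each of its candidates $t$. A profile is an *$\alpha$-PSNE* if all groups are $\alpha$-content.

**Normalization.** Consider an egoistic ratio-form game. Keeping the weights fixed, measure the payoff of $\mathcal P_i$ in units of $c_i=\min_t u_i(t)>0$, the minimum over its own candidates. This does not affect Definition 3. An own candidate $t$ then has *value* $a_t=u_i(t)/c_i\ge1$, and an outside candidate $x$ is worth $b_i(x)=u_i(x)/c_i\in[0,1)$. Against $\mathbf s_{-i}$, put
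$$X=\sum_{j\ne i}w_{s_j},\qquad v=\frac1X\sum_{j\ne i}w_{s_j}b_i(s_j)\in[0,1).$$
With $z_t=w_ta_t$, $\;p_t=w_t/(X+w_t)$ and $y_t=p_ta_t$, nominating $t$ pays
$$R_t=\frac{z_t+vX}{X+w_t}=y_t+(1-p_t)v=v+p_t(a_t-v).\tag{1}$$

**Pruning.** Suppose that two candidates of one group satisfy $a_t\ge a_h$ and $z_t\ge z_h$. Then $R_t\ge R_h$ against every profile. This follows from the first expression in (1) if $w_t\le w_h$, and from the last otherwise. To *prune* the game, keep one candidate for each Pareto-maximal pair $(a,z)$ in each group. An $\alpha$-PSNE of the pruned game is an $\alpha$-PSNE of the original game. Within a pruned group, the weights are distinct, and a heavier candidate has larger $z$ and smaller $a$.

**Lemma 1.** *Let $h$ and $\ell$ belong to the same group of a pruned game, with $h$ heavier than $\ell$.*

- *(a) If $A,B\ge0$ and $Ap_h\le Bp_\ell$, then this inequality persists when $X$ decreases.*
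- *(b) If $\rho\ge1$ and $y_h\le\rho y_\ell$, then $R_h\le\rho R_\ell$.*
- *(c) If $\rho>1$ and $R_\ell>\rho R_h$, then $w_\ell<w_h/\rho$ and $p_h>1-1/\rho$.*
- *(d) $y_h/y_\ell\le w_h/w_\ell$.*

*Proof.* The ratio $p_h/p_\ell=\frac{w_h}{w_\ell}\cdot\frac{X+w_\ell}{X+w_h}$ increases with $X$ and is at most $w_h/w_\ell$. Since $a_h<a_\ell$, this gives (a) and (d). Part (b) follows from (1) and $p_h>p_\ell$. Finally, $z_\ell<z_h$ gives
$$\frac{R_\ell}{R_h}\le\frac{X+w_h}{X+w_\ell}\le\min\Big\{\frac{w_h}{w_\ell},\frac1{1-p_h}\Big\},$$
which proves (c). ∎

We write $\gamma=1-1/\psi$. The equation $\psi^3=\psi^2+1$ yields the following identities.

**Fact 1.** $\;\psi-1=\psi^{-2}$, $\;\psi(\psi-1)=1/\psi$, and $\gamma=\psi^{-3}$.

## 3. Counterexamples and Hardness

We describe instances by the numbers $a$, $b$ and $w$. The next lemma turns such descriptions into election games.

**Lemma 2 (Padding).** *Let groups be given with values $a_t\ge1$, worths $b_i(x)\ge0$, and targets $U(x)\in[3/4,1]$. Adding two dummy groups yields an election game with $\beta=1$ and the following properties.*

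- *The utilities of the given groups are proportional to the given numbers, and $u(x)=U(x)$.*
- *Each dummy group has two identical candidates, of social utility $2/3$, worth $0$ to all other groups.*
- *The game is egoistic if all $b_i(x)<1$.*

*Proof.* Scale the given numbers so that they sum to at most $3/4$ for each candidate $x$. Split the rest of $U(x)$ equally between the dummy groups, so that each receives at most $1/2$. Give each dummy candidate utility $2/3$ for its own group and $0$ for the others. ∎

**Theorem 1.** *For every $\alpha\in[1,\psi)$, there are $\lambda>0$ and an egoistic $\lambda$-softmax game, with at most three candidates per group, that has no $\alpha$-PSNE.*

*Proof.* Fix a rational $\theta\in(\alpha,\psi)$. Then $q=1/(\theta^2(\theta-1))>1$. Let $\tau_j=\min\{q^{j-1},\theta\}$, and let $k\ge2$ be the first index with $\tau_k=\theta$. Note that $\tau_1=1$ and $\tau_j\le q\tau_{j-1}$. For small $\epsilon>0$, the *chain* consists of groups $\mathcal P_1,\dots,\mathcal P_k$ with the following candidates.

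| Candidate of $\mathcal P_j$ | Weight $w$ | Value $a$ | $z=wa$ |
|---|---|---|---|
| $H_j$ (all $j$) | $\epsilon^j$ | $1$ | $\epsilon^j$ |
| $T_j$ ($j\ge2$) | $\epsilon^j/(\theta\tau_j)$ | $\tau_j$ | $\epsilon^j/\theta$ |
| $L_j$ ($j<k$) | $\epsilon^{k+1}$ | $(\theta-1)\epsilon^{j-k}$ | $(\theta-1)\epsilon^{j+1}$ |

Set $b_j(H_{j+1})=1-\epsilon$ for $j<k$, and let all other worths be $0$. Apply Lemma 2 with $\lambda=4(k+1)\ln(1/\epsilon)$ and $U(x)=1+(\ln w_x)/\lambda$. After division by $e^\lambda$, the $\lambda$-softmax weights are those in the table, and the dummy weights are below $\epsilon^{k+1}$.

Fix any profile, and let $j$ be the first index with $s_j\in\{H_j,T_j\}$. It exists because $\mathcal P_k$ has no other candidates. At least one of the following cases applies. Limits are taken as $\epsilon\to0$.

*Case A: $j<k$ and $s_{j+1}\ne H_{j+1}$.* The total weight is $(1+o(1))w_{s_j}$ whatever $\mathcal P_{j+1}$ nominates. Its numerator $z+vX$ in (1) is at most $\epsilon^{j+1}/\theta+O(\epsilon^{j+2})$. Switching to $H_{j+1}$ raises the numerator to at least $\epsilon^{j+1}$.

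*Case B: $s_j=H_j$, and either $j=k$ or $s_{j+1}=H_{j+1}$.* The payoff of $\mathcal P_j$ tends to $1$. If $j=k$, the payoff from $T_k$ tends to $\theta$. If $j<k$, switching to $L_j$ gives numerator $(\theta-\epsilon)\epsilon^{j+1}$ and total weight $(1+o(1))\epsilon^{j+1}$. This payoff also tends to $\theta$.

*Case C: $s_j=T_j$.* Then $j\ge2$ and $s_{j-1}=L_{j-1}$. The payoff of $\mathcal P_{j-1}$ tends to $\theta(\theta-1)\tau_j\le\tau_{j-1}/\theta$. Its payoff from $T_{j-1}$, or from $H_1$ if $j=2$, tends to $\tau_{j-1}$.

In every case some group gains a factor of at least $\theta-o(1)$. There are finitely many profiles, so for small $\epsilon$ none is an $\alpha$-PSNE. ∎

In the problem $\alpha$-PSNE-EXIST, the input is an egoistic ratio-form game, given by its rational utilities and rational weights. The task is to decide whether it has an $\alpha$-PSNE.

**Theorem 2.** *For each fixed rational $\alpha\in(1,\psi)$, the problem $\alpha$-PSNE-EXIST is NP-complete, even with at most three candidates per group.*

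*Proof.* *Membership.* A profile is verified by evaluating all deviations.

*Construction.* Take a CNF formula with $\nu$ variables and $\mu$ clauses. Start from the chain above, with a small rational $\epsilon$ that will depend only on $\alpha$. Put $\omega=\epsilon^{k+1}/(\nu+\mu+2)$ and add the following groups, all of whose candidates have weight $\omega$.

- Each variable has a group whose candidates are its two literals, both of value $1$.
- Each clause has a group with a candidate *yes* of value $1$ and a candidate *no* of value $A=(3\alpha-1)/2>\alpha$. Each literal of the clause is worth $1/2$ to this group.

To $\mathcal P_{k-1}$, let every *yes* be worth $1/2$, and let $T_k$ be worth a number $\xi\in(0,1)$ chosen below. All other new worths are $0$. Apply Lemma 2 with $U(x)=(3+w_x)/4$, and give the dummy candidates weight $\omega$. Weight is then a nondecreasing function of social utility.

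*The added groups.* Variable groups, dummy groups, and clause groups nominating *no* are always $\alpha$-content. A clause group nominating *yes* gains the factor $(A+d/2)/(1+d/2)$ by switching, where $d$ counts the nominated literals of its clause. It is therefore $\alpha$-content exactly when $d\ge1$.

*The chain.* The added nominees have total weight $\epsilon^{k+1}$, and the new worths add only $O(\epsilon^k)$ to the numerator of $\mathcal P_{k-1}$. Thus Cases A–C remain valid, uniformly in the formula and in $\xi$, except for Case C with $j=k$. For small $\epsilon$, every $\alpha$-PSNE must therefore contain $(L_1,\dots,L_{k-1},T_k)$.

At such a profile, the payoff of $\mathcal P_j$ for $j\le k-2$ tends to infinity, while its alternatives pay at most $\theta$. The payoff of $\mathcal P_k$ tends to $\theta$, while $H_k$ pays at most $1$. These groups are $\alpha$-content for small $\epsilon$.

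For $\mathcal P_{k-1}$, the rival weight $X$ is fixed, and the best factor obtainable by switching is
$$\Gamma(v)=\max_{t\ne L_{k-1}}\ \frac{z_t+vX}{z_{L_{k-1}}+vX}\cdot\frac{X+w_{L_{k-1}}}{X+w_t}.$$
This is strictly decreasing in $v$, since $z_t>z_{L_{k-1}}$. As $\epsilon\to0$, it converges to $\tau_{k-1}/(1/q+v)$. The limit is at least $\theta>\alpha$ at $v=0$. It is below $1$ at $v=1$, because $1+1/q>\theta$. Hence $\Gamma(v_0)=\alpha$ for a unique $v_0$, which converges to a point of $(0,1)$. The number $v_0$ is rational, since it solves a linear equation with rational coefficients.

Define $\xi$ by $\xi w_{T_k}+\mu\omega/2=v_0X$. Then $\xi=v_0+O(\epsilon)$ uniformly in the formula, so $\xi\in(0,1)$ for small $\epsilon$. With this choice, $\mathcal P_{k-1}$ is $\alpha$-content exactly when all clause groups nominate *yes*.

Consequently, an $\alpha$-PSNE exists if and only if the formula is satisfiable. The construction takes polynomial time. ∎

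We next examine our two hypotheses. In [1], a WP function is *monotone* if switching to a nominee of weakly higher social utility never lowers a group's chance. A monotone function is *cross-monotone* if such a switch, when it raises the group's chance, raises no rival's chance. It is *order-preserving* if a nominee of higher social utility is always at least as likely to win. The *hardmax* function, which elects the first nominee of maximum social utility, has these properties [1, Lemma 1].

**Proposition 1.** *For every $\alpha\ge1$, each of the following classes contains a four-group game with no $\alpha$-PSNE:*

- *(a) egoistic games with a cross-monotone and order-preserving WP function;*
- *(b) $\lambda$-softmax games, with arbitrary $\lambda$, that need not be egoistic.*

*Proof.* Fix $C>\alpha$. In each part we describe two groups and apply Lemma 2.

(a) Give the hardmax winner probability $C^2/(C^2+3)$ and every other nominee $1/(C^2+3)$. This mixture of hardmax with the uniform lottery inherits the required properties. Let $\mathcal P_1$ own $x_1,x_3$ and let $\mathcal P_2$ own $x_2,x_4$, where $U(x_1)<\dots<U(x_4)$. The values of $x_1,\dots,x_4$ are $C,C,1,1$, and all worths are $0$. Each move in
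$$(x_1,x_2)\to(x_3,x_2)\to(x_3,x_4)\to(x_1,x_4)\to(x_1,x_2)$$
multiplies the mover's payoff by $C$.

(b) Let $\mathcal P_1$ own $H$ and $L$, with $(w,a)=(1,1)$ and $(\epsilon^2,1)$. Let $\mathcal P_2$ own $H'$ and $T'$, with $(w,a)=(\epsilon,1)$ and $(\epsilon/C^2,C)$. The only nonzero worth is $b_1(H')=C$. Realize the weights as in Theorem 1, with $\lambda=8\ln(1/\epsilon)$. As $\epsilon\to0$, the gain factors along
$$(H,H')\to(L,H')\to(L,T')\to(H,T')\to(H,H')$$
tend to $C,C,\infty,C$. ∎

## 4. A Polynomial-Time Algorithm

**Theorem 3.** *Every egoistic ratio-form game with nonnegative utilities has a $\psi$-PSNE. Given the weights, one can be found with $O(m^2n(m+n))$ arithmetic operations and comparisons. For rational utilities and weights, this takes polynomial time.*

### 4.1 Eligible Candidates and the Algorithm

We work in the pruned game. *Content* now means $\psi$-content, and *discontent* is its negation. For a candidate $t$, put $g_t=p_t(a_t-\gamma)$. Since $a_t\ge1$,
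$$y_t/\psi\le g_t\le y_t.\tag{2}$$

**Definition 4 (Eligibility).** Fix a group and its rival weight $X$. A candidate $h$ is *partisan* if $a_h\ge\psi^2$. It is *safe* if $y_t\le\psi y_h$ for every heavier candidate $t$ of the group. It is *eligible* if at least one of the following holds.

- (E1) $y_t\le y_h$ for every heavier $t$.
- (E2) $y_h\ge1/\psi$, and $g_t\le g_h$ for every heavier $t$.
- (E3) $h$ is partisan and safe.

By (2), eligible candidates are safe. By Lemma 1(a), safety and each of (E1)–(E3) persist when $X$ decreases. By Lemma 1(b), a group with a safe nominee cannot gain more than a factor $\psi$ from a heavier candidate.

**Algorithm DESCEND-AND-COMMIT.** Start with the profile $\mathbf s$ of heaviest candidates and an empty set $D$ of *committed* groups. While some group is discontent at $\mathbf s$, apply the first applicable rule.

- **Rule 1.** If some $i\notin D$ has a partisan nominee, add $i$ to $D$.
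- **Rule 2.** If some $i\notin D$ has an eligible candidate lighter than $s_i$, make it the nominee.
- **Rule 3.** If some $i\in D$ is discontent, replace $s_i$ by a best response.
- **Rule 4.** Otherwise, choose a discontent $i\notin D$ and form a *test profile* $\mathbf s^*$. For $j\in D\cup\{i\}$, set $s_j^*=s_j$. For every other $j$, let $s_j^*$ maximize $w_t(1-\gamma b_i(t))$ over the candidates $t$ of $\mathcal P_j$ with $w_t\le w_{s_j}$.
  - If $\mathcal P_i$ is content at $\mathbf s^*$, return $\mathbf s^*$.
  - If not, replace $s_i$ by a best response to $\mathbf s^*_{-i}$ and add $i$ to $D$. The other nominees in $\mathbf s$ stay unchanged.

When no group is discontent, return $\mathbf s$.

### 4.2 Correctness

Nominees will only get lighter, and a committed group will move only in large steps. Accordingly, for a state $(\mathbf s,D)$, let $F$ be the set of profiles $\mathbf s'$ such that

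- $w_{s'_j}\le w_{s_j}$ for all $j$, and
- for every $j\in D$, either $s'_j=s_j$ or $w_{s'_j}\le w_{s_j}/\psi$.

Call a candidate $h$ of $\mathcal P_i$ *secure* if it is partisan and $R_t\le\psi R_h$ against $\mathbf s'_{-i}$ for every heavier $t$ and every $\mathbf s'\in F$. We maintain the following.

**Invariant.** Uncommitted groups have eligible nominees, and committed groups have secure nominees.

Lemmas 3–6 assume that the invariant holds when the rule in question is applied.

**Lemma 3.** *In Rule 3, the new nominee $\ell$ is secure and satisfies $w_\ell<w_{s_i}/\psi$.*

*Proof.* Write $h=s_i$, so that $R_\ell>\psi R_h$. As $h$ is secure, $\ell$ is lighter than $h$ and hence partisan. Lemma 1(c) gives the weight bound.

Since $h$ is partisan, $p_h\le y_h/\psi^2=(\psi-1)y_h$. Therefore
$$y_\ell\ge R_\ell-v>\psi y_h+\psi(1-p_h)v-v\ge\psi y_h-p_h\ge y_h.$$
By Lemma 1(a,b), $R_h\le R_\ell$ throughout $F$. The security of $h$ then gives $R_t\le\psi R_\ell$ throughout $F$ for every $t$ heavier than $h$.

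If instead $w_\ell<w_t\le w_h$, then $R_t\le R_\ell$ at the current profile gives
$$y_t\le y_\ell+(p_t-p_\ell)v\le y_\ell+p_h\le\psi y_\ell .$$
Lemma 1(a,b) again gives $R_t\le\psi R_\ell$ throughout $F$. ∎

The next three lemmas concern Rule 4. Let $i$ be the chosen group, $h=s_i$ its nominee, and $X$ its rival weight at $\mathbf s$. Set $\delta=p_h(a_h-1)\ge0$, evaluated at $\mathbf s$. We first show that $\mathcal P_i$ is a clear front-runner.

**Lemma 4.** *At $\mathbf s$, we have $p_h>1/\psi$, and $g_t\le\delta+1/\psi$ for every candidate $t$ of $\mathcal P_i$.*

*Proof.* Rule 2 does not apply, so no candidate lighter than $h$ is eligible. Let $Y=\max_t y_t$. A maximizer satisfies (E1), so it is not lighter than $h$. Since $h$ is safe, $Y\le\psi y_h$.

Choose $\ell$ with $R_\ell>\psi R_h$. It is lighter than $h$, again by safety. The difference $R_\ell-\psi R_h$ is affine in $v$, nonpositive at $v=0$, and positive at the actual $v\in[0,1)$. It is thus positive at $v=1$, which gives
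$$p_\ell(a_\ell-1)>\psi-1+\psi\delta\ge\psi-1+\delta.\tag{3}$$

Let $Q=\{t:y_t\ge1/\psi\}$. There are two possibilities for $\ell$.

- If $\ell$ is not partisan, (3) gives $p_\ell>(\psi-1)/(\psi^2-1)=1/(\psi+1)$. Then $y_\ell>\psi-1+1/(\psi+1)>1/\psi$, so $\ell\in Q$.
- If $\ell$ is partisan, it is not safe, since it is not eligible. Then $Y>\psi y_\ell>\psi(\psi-1)=1/\psi$.

Either way, $Q$ contains the maximizers of $y$.

Rule 1 does not apply, so $h$ satisfies (E1) or (E2). In both cases, $h\in Q$ and $g_t\le g_h$ for every heavier $t$. Under (E1), this follows from $y_h=Y$ and $g_t=y_t-\gamma p_t$.

Let $t^\circ$ maximize $g$ over $Q$. A heavier candidate outside $Q$ has smaller $y$ and larger $p$, hence smaller $g$. So $t^\circ$ satisfies (E2) and is not lighter than $h$. It follows that
$$g_t\le g_h=\delta+p_h/\psi\qquad\text{for all }t\in Q.$$
Outside $Q$ we have $g_t\le y_t<1/\psi$. This proves the second claim.

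Finally, $g_\ell\le g_h$. We have shown this if $\ell\in Q$. Otherwise $\ell$ is partisan and $g_\ell\le y_\ell<Y/\psi\le g_h$, where the last step applies (2) to a maximizer of $y$. Now (3) yields $\psi-1+\delta<g_\ell\le\delta+p_h/\psi$. Hence $p_h>\psi(\psi-1)=1/\psi$. ∎

If $\mathcal P_i$ faces $(X',v')$ at a profile $\mathbf s'$, define
$$N(\mathbf s')=\sum_{j\ne i}w_{s'_j}\big(1-\gamma b_i(s'_j)\big)=(1-v')X'+\frac{v'X'}{\psi}.$$
Write $X^*,v^*,N^*$ for these quantities at $\mathbf s^*$.

**Lemma 5.** *The test profile satisfies $X/\psi\le X^*\le X$, $\;N^*\ge X/\psi$, and $N^*\ge N(\mathbf s')$ for all $\mathbf s'\in F$. Every group other than $\mathcal P_i$ is content at $\mathbf s^*$.*

*Proof.* Each factor $1-\gamma b_i(t)$ lies in $[1/\psi,1]$. Comparing $s_j^*$ with $s_j$ therefore gives
$$w_{s_j}/\psi\le w_{s_j^*}\le w_{s_j},\tag{4}$$
and hence the bounds on $X^*$. For $j\in D$, a candidate of weight at most $w_{s_j}/\psi$ contributes no more to $N$ than $s_j$ does. So $\mathbf s^*\in F$ maximizes $N$ over $F$ term by term. In particular, $N^*\ge N(\mathbf s)\ge X/\psi$.

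Now fix $j\ne i$. By Lemma 4, $\mathcal P_j$ wins with probability below $\gamma$ at both $\mathbf s$ and $\mathbf s^*$. By Lemma 1(c), no lighter candidate gives it a factor above $\psi$ at $\mathbf s^*$. If $j\in D$, security handles the heavier candidates.

Suppose that $j\notin D$. Then $s_j$ is not partisan, so $y_{s_j}<\gamma\psi^2=1/\psi$ at $\mathbf s$. Being eligible, $s_j$ must satisfy (E1), and it still does against $\mathbf s^*_{-j}$. Against that profile, Lemma 1(d) and (4) give $y_t\le\psi y_{s_j^*}$ whenever $w_{s_j^*}\le w_t\le w_{s_j}$. By (E1), this extends to all $t$ heavier than $s_j$. Hence $s_j^*$ is safe, and $\mathcal P_j$ is content. ∎

**Lemma 6.** *If $\mathcal P_i$ is discontent at $\mathbf s^*$, then any best response $\ell$ to $\mathbf s^*_{-i}$ is lighter than $h$ and secure.*

*Proof.* The candidate $h$ is still safe at $X^*\le X$, so $\ell$ is lighter. Put
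$$\kappa=1+\delta,\qquad K=\delta X+N^*,\qquad Z=z_\ell-\kappa w_\ell .$$
Multiplying the bound on $g_t$ in Lemma 4 by $X+w_t$ gives $z_t\le\kappa w_t+\delta X+X/\psi$. By Lemma 5,
$$z_t\le K+\kappa w_t\qquad\text{for every candidate $t$ of }\mathcal P_i.\tag{5}$$

The winning probability of $h$ at $\mathbf s^*$ is at least that at $\mathbf s$. From $R_h=p_h(a_h-1)+p_h+(1-p_h)v^*$ and Lemma 4, the payoff of $h$ at $\mathbf s^*$ is at least $\delta+1/\psi+\gamma v^*$. Thus $R_\ell>\psi R_h$ implies
$$z_\ell+v^*X^*>\big(1+\psi\delta+(\psi-1)v^*\big)(X^*+w_\ell).$$
Using $\psi X^*\ge X$, we obtain
$$Z>\delta X+M+(\psi-1)v^*w_\ell,\qquad\text{where } M=(1-v^*)X^*+(\psi-1)v^*X^*.\tag{6}$$
Fact 1 gives
$$\psi M\ge N^*\qquad\text{and}\qquad N^*-M=(\psi-1)^2v^*X^*.\tag{7}$$
In particular, $\psi Z>K$.

*The candidate $\ell$ is partisan.* By (5), $Z\le K$. Together with (6) and (7), this gives $(\psi-1)v^*w_\ell<(\psi-1)^2v^*X^*$. Hence $v^*>0$ and $X^*>\psi^2w_\ell$. Substituting into (6),
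$$Z>\big(\psi^2(1-v^*)+\psi v^*\big)w_\ell\ge\psi w_\ell .$$
Therefore $a_\ell=\kappa+Z/w_\ell>1+\psi>\psi^2$.

*No heavier candidate gains more than a factor $\psi$.* Let $\mathcal P_i$ face $(X',v')$ at some $\mathbf s'\in F$, and put $c=\kappa-v'>0$. By Lemma 5,
$$cX'=\delta X'+(1-v')X'\le\delta X+N(\mathbf s')\le K.$$
So the function $w\mapsto(K+cw)/(X'+w)$ is nonincreasing. For any $t$ heavier than $\ell$, inequality (5) and $K<\psi Z$ give
$$R_t-v'=\frac{z_t-v'w_t}{X'+w_t}\le\frac{K+cw_t}{X'+w_t}\le\frac{K+cw_\ell}{X'+w_\ell}\le\psi\,\frac{Z+cw_\ell}{X'+w_\ell}=\psi(R_\ell-v').$$
Since $v'\ge0$, we conclude that $R_t\le\psi R_\ell$. ∎

*Proof of Theorem 3.* Initially all nominees satisfy (E1) vacuously, so the invariant holds.

Every move replaces a nominee by a lighter one. By Lemma 3, a committed group reduces its weight by a factor above $\psi$ whenever it moves. Thus $F$ only shrinks and rival weights only decrease. Groups that a rule does not touch therefore keep their part of the invariant.

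For the affected group, Rule 1 commits a safe partisan nominee, which is secure by Lemma 1(a,b). Rule 2 selects an eligible nominee. Rules 3 and 4 select secure nominees by Lemmas 3 and 6. The invariant is preserved.

A profile returned by Rule 4 is a $\psi$-PSNE by Lemma 5. A profile returned after the loop is one by definition.

Every iteration that does not return commits a group or lightens a nominee, so there are at most $mn$ such iterations. In each, all pairs $(X,v)$ are computed with $O(m^2)$ operations. Best responses, eligibility (by suffix maxima) and the test profile take $O(mn)$ operations. Normalization and pruning also fit within the stated total. For rational input, the compared numbers have polynomial size in the fixed cubic field $\mathbb Q(\psi)$, so all comparisons can be made exactly in polynomial time. ∎

### 4.3 Softmax at a Fixed Temperature

The chain in Theorem 1 uses widely separated weights. When weights are comparable, a simpler descent does better.

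**Proposition 2.** *Every egoistic $\lambda$-softmax game with nonnegative utilities has an $\alpha$-PSNE for*
$$\alpha=1+\min\Big\{\tanh\frac\lambda4,\ \frac{e^\lambda-1}{m}\Big\}.$$

*Proof.* Start from the heaviest profile of the pruned game. While some group has a maximizer of $y$ lighter than its nominee, let it switch to that candidate. All nominees satisfy (E1) throughout, so at the end each nominee $h$ maximizes $y$. Since $v\le R_h$, every alternative $t$ satisfies
$$R_t-R_h\le(p_h-p_t)v\le|p_h-p_t|\,R_h .$$
All weights lie in $[1,\Lambda]$, where $\Lambda=e^\lambda$. Hence
$$|p_h-p_t|\le\frac{(\Lambda-1)X}{(X+\Lambda)(X+1)}.$$
The right side is at most $(\Lambda-1)/m$ because $X\ge m-1$. Its maximum over $X>0$, attained at $X=\sqrt\Lambda$, is $\tanh(\lambda/4)$. ∎

**Remark.** For $\lambda=1$, the factor is at most $\min\{1.245,\,1+(e-1)/m\}$. So although a third group can destroy exact equilibria, the unavoidable relative gain tends to zero as the number of groups grows.

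## 5. Social Welfare

The price-of-anarchy argument of [1] applies to every profile that survives pruning. We include it for completeness.

**Proposition 3.** *In an egoistic ratio-form game with nonnegative utilities, every profile $\mathbf s$ of the pruned game has at least $1/m$ of the optimal welfare of the original game. This applies in particular to the profiles of Theorem 3 and Proposition 2.*

*Proof.* Let $x$ be any original candidate, say of $\mathcal P_i$. We claim that $u(x)\le\sum_j u(s_j)$. This is clear if $u(x)\le u(s_i)$. Otherwise $w_x\ge w_{s_i}$, and the Pareto-maximality of $s_i$ forces $a_x\le a_{s_i}$. Together with egoism, this gives $u(x)\le\sum_j u_j(s_j)\le\sum_j u(s_j)$.

The optimal welfare is at most $\max_x u(x)$. Since winning probabilities are ordered like social utilities, Chebyshev's sum inequality gives $SW(\mathbf s)\ge\frac1m\sum_j u(s_j)$. The proposition follows. ∎

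## 6. Conclusions and Future Work

For egoistic ratio-form election games with nonnegative utilities, $\psi$ is the threshold for both existence and computation. A $\psi$-PSNE always exists and can be found efficiently from the weights. For each rational factor strictly between $1$ and $\psi$, existence can fail and is NP-complete to decide.

Our tightness result concerns the class as a whole. We have not determined the optimal factor for the natural function alone, for softmax at a fixed temperature, or for a fixed number of groups. It would also be useful to know which WP functions outside the ratio form admit a constant factor. By Proposition 1, cross-monotonicity and order preservation do not give a uniform bound.
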